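# Sparsity Alone Accelerates Derivative-free Methods for Large Scale Monotone Equations with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz, strongly monotone system $G(x)=0$ with condition number $\kappa$ requires, in general, order $\kappa$ evaluations of $G$. We prove that sparsity alone breaks this barrier. If every equation involves at most $d$ unknowns and every unknown occurs in at most $d$ equations, a deterministic derivative-free method needs only $\kappa^{1-1/(8(d+1)^2)}$ evaluations, up to logarithms and a constant depending on $d$. It uses no differentiability, no bound on the bandwidth, and no decomposition of $G$ into monotone pieces. Corresponding gains hold without strong monotonicity and under convex constraints. We also construct sparse systems on which every deterministic method needs $\kappa^{1-O(1/d)}$ evaluations. Thus the optimal exponent is below one for every $d$, and tends to one as $d$ grows.

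## 1 Introduction

Consider a nonempty closed convex set $\Gamma\subset\mathbb R^n$ and a monotone, $L$-Lipschitz map $G:\mathbb R^n\to\mathbb R^n$. We study the problem

$$G(x)=0,\qquad x\in\Gamma. \tag{1}$$

Such systems arise from discretized differential equations, equilibrium models and signal recovery. When $n$ is large or $G$ is nonsmooth, they are solved by methods that use only values of $G$, and these methods are compared by counting evaluations.

Hamiss, Alshahrani and Syed [1, 2] combine spectral conjugate gradient directions with the projection step of Solodov and Svaiter [3], and report fewer evaluations than earlier methods. Sixteen of the twenty test problems listed in [1] have a diagonal or tridiagonal pattern, which the analysis does not use. This raises a basic question: are sparse monotone systems easier than general ones?

For general systems the complexity is known. Let $D$ bound the initial distance to a solution, and let $\kappa=L/\mu$ when $G$ is $\mu$-strongly monotone. Extragradient methods reach gap $\varepsilon LD^2$ in $O(1/\varepsilon)$ evaluations [4], unconstrained residual $\varepsilon$ in $O(LD/\varepsilon)$ evaluations [5], and distance $\varepsilon$ in $O(\kappa\log(D/\varepsilon))$ evaluations. These orders are optimal for deterministic methods in high dimension [5–8].

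The hard instances in those papers are affine. An affine map with a known sparse pattern can be recovered from a bounded number of evaluations [9], so they do not settle the sparse case. That recovery fails for nonlinear maps, whose Jacobians can change arbitrarily fast.

Schubert [10] introduced sparse secant updates, whose classical theory is local and assumes a smooth Jacobian. Jiang and Mokhtari [11] obtained global improvements over extragradient with a quasi-Newton method, and higher order methods are faster still [12]. Both require Lipschitz derivatives. Dong et al. [13] minimize sums of convex functions of few variables with a number of sequential component queries nearly linear in the problem size. Their components must be convex individually, and sparse convex functions need not have such a decomposition [14]. We know of no earlier bound that improves the exponent of $\kappa$ under sparsity alone with logarithmic dependence on $n$.

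For sparsity $d$, put

$$\sigma=1-\frac1{8(d+1)^2}.$$

Our contributions are the following, with logarithms and constants depending on $d$ omitted.

1. Gap $\varepsilon LD^2$ is reached in $\varepsilon^{-\sigma}$ evaluations (Theorem 1).
2. Strongly monotone systems are solved in $\kappa^\sigma$ evaluations (Theorem 2).
3. Without strong monotonicity, residual $\varepsilon$ is reached in $(LD/\varepsilon)^\sigma$ evaluations if $\Gamma=\mathbb R^n$, and in $(LD/\varepsilon)^{2\sigma}$ evaluations for any $\Gamma$ (Theorem 2).
4. For $d\ge13$, every deterministic method needs $\kappa^{1-8/(d-4)}$ evaluations on some sparse system (Theorem 3).

The upper bounds rest on one observation. A monotone Lipschitz map is almost affine on the convex hull of points for which $\langle G(x)-G(x'),x-x'\rangle$ is small. We keep these quantities small along the iteration. Since each equation sees only $d$ coordinates, a few secants between *averaged* iterates predict its value in the directions already explored. Motion in the other directions is damped.

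Section 2 derives and analyzes the method. Section 3 constructs the hard problems. We end with a conclusion.

## 2 A Sparse Derivative-Free Method

We make the following assumptions.

- **(A1)** $\Gamma$ is a known closed convex set, and $x_0\in\Gamma$.
- **(A2)** $G$ is monotone and $L$-Lipschitz on $\mathbb R^n$, with $L$ known.
- **(A3)** The $j$th component of $G$ depends only on the coordinates in a known set $S_j$, with $|S_j|\le d$. Each coordinate belongs to at most $d$ of these sets.

Only evaluations of $G$ are counted, and they may be made outside $\Gamma$. We also allow a known continuous monotone term $B:\mathbb R^n\to\mathbb R^n$, which need not be sparse. For $x\in\Gamma$, define

$$\operatorname{gap}(x)=\sup_{u\in\Gamma}\langle G(u)+B(u),x-u\rangle .$$

Throughout, $C$ denotes constants depending only on $d$.

### 2.1 Derivation of the method

Suppose $\Gamma$ lies in the ball of radius $D$ about $x_0$. By translation and scaling, assume $x_0=0$ and $L=D=1$. Let $\eta$ be a power of $1/2$, sufficiently small in terms of $d$, and set

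$$\theta=\eta^4,\qquad \delta=\theta^{2d+4},\qquad T=\delta^{-d}=2^m,\qquad \lambda=16/\eta. \tag{2}$$

The symbol $\Lambda$ denotes any factor bounded by $Cm^C$. Since $m=8d(d+2)\log_2(1/\eta)$, we have $\Lambda\eta\to0$ as $\eta\to0$.

The iterates are $x_1,\dots,x_T\in\Gamma$, with values $G_t=G(x_t)$. We put $x_t=0$ for $t\le0$.

When an equation $j$ is fixed, $g:\mathbb R^{S_j}\to\mathbb R$ is the $j$th component of $G$, and $\xi_t$ is the restriction of $x_t$ to $S_j$. A bar denotes the restriction of any other vector. Vectors of $\mathbb R^{S_j}$ are extended by zero when regarded as vectors of $\mathbb R^n$.

We begin with a table of each equation. It will be needed only at exceptional steps.

**Lemma 1.** With $CT\log(2nT)$ evaluations one can construct, for every equation, continuous functions $g^-\le g\le g^+$ such that

$$g^+(\xi)-g^-(\xi)\le2\sqrt d\,\delta\big(\|\xi\|+(nT)^{-1/2}\big)\qquad(\|\xi\|\le1). \tag{3}$$

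*Proof.* Each $S_j$ meets at most $d(d-1)$ other sets. Thus the equations split into at most $d^2$ groups with disjoint supports, and one evaluation samples a whole group, as in [9].

Let $r$ run through $1,\frac12,\frac14,\dots$, stopping at the first value at most $(nT)^{-1/2}$. Sample $g$ on each grid $\delta r\mathbb Z^{S_j}\cap[-r,r]^{S_j}$. Define

$$g^-(\xi)=\max_z\big(g(z)-\|\xi-z\|\big),\qquad g^+(\xi)=\min_z\big(g(z)+\|\xi-z\|\big),$$

where $z$ ranges over the samples. These functions enclose $g$, and their difference is at most twice the distance to the nearest sample. The smallest cube containing $\xi$ gives (3). ∎

**Averaged secants.** A *block* of level $l\in\{0,\dots,m\}$ is a set $I=\{\tau+1,\dots,\tau+2^l\}\subset\{1,\dots,T\}$ with $2^l\mid\tau$. The blocks form a binary tree. Put $I^-=I-2^l$, and let $a_I$ be the mean of the iterates over $I^-$. If $I$ has parent $I'$, put $h_I=a_I-a_{I'}$.

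At time $t$, let $I_l$ be the block of level $l$ containing $t$, and abbreviate $a_l=a_{I_l}$ and $h_l=h_{I_l}$. These vectors depend only on earlier iterates. Moreover, $a_0=x_{t-1}$ and $a_m=0$.

Call level $l$ *usable* if $t>2^{l+1}$. In that case $I_l^-$ and $I_{l+1}^-$ consist of positive times. Let $y_l$ be the mean of $G_\tau$ over $I_l^-$ minus its mean over $I_{l+1}^-$. Our secants are the pairs $(h_l,y_l)$. If $h_l\ne0$, then $t>2^l$, so every level below $l$ is usable.

**Classes.** Fix an equation $j$ and a time $t$, and let $v=\max_{l<m}\|\bar h_l\|$. If $v=0$, assign no class to $t$. Otherwise proceed as follows.

1. Apply Gram–Schmidt with pivoting to the usable $\bar h_l$: repeatedly select the vector farthest from the span of those already selected. This gives at most $d$ positive distances $\pi_1\ge\pi_2\ge\cdots$.
2. Among the $d+1$ largest numbers $\theta^{2i}\le v$, with $i\in\mathbb Z$, choose $\rho$ such that $(\theta\rho,\rho/\theta)$ contains none of these distances. This is possible because the $d+1$ intervals are disjoint.
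3. Let $J$ consist of the levels selected at distance at least $\rho/\theta$.
4. Let $l^*$ be the least level with $\|\bar h_{l^*}\|\ge\rho$, and put $I=I_{l^*}$.

We call $t$ a *member* of the class $c=(j,I,\rho,J)$. It is a *short* member if $\|\xi_t-\xi_{t-1}\|\le\theta\rho$. The class is determined before $x_t$ is chosen.

For $l\in J$ we have $l\ge l^*$. Hence $I_l$, $I_{l+1}$ and $(h_l,y_l)$ are the same for all members of $c$. Let $P_c$ be the orthogonal projector onto the complement of $\operatorname{span}\{\bar h_l:l\in J\}$. Every $z\in\mathbb R^{S_j}$ has a unique expansion

$$z=\sum_{l\in J}\alpha_l(z)\bar h_l+P_cz .$$

**Lemma 2.** Each pair $(j,I)$ has at most $\Lambda$ classes. For every member $t$ of $c=(j,I,\rho,J)$,

$$\rho\le\|\bar h_I\|,\qquad \|\xi_{t-1}\|\le m\theta^{-2d-2}\rho,\qquad |\alpha_l(z)|\le2^d\theta\|z\|/\rho. \tag{4}$$

If $t$ is short, then also

$$\|\xi_t-\bar a_I\|\le m\rho,\qquad \|P_c(\xi_t-\bar a_I)\|\le m\theta\rho. \tag{5}$$

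*Proof.* By construction, $\theta^{2d+2}v<\rho\le\|\bar h_I\|\le v$. This leaves at most $d+1$ values of $\rho$ for each $(j,I)$, and there are at most $(m+1)^d$ sets $J$. Since $\xi_{t-1}=\sum_{l<m}\bar h_l$, it also gives the first two bounds in (4).

In the triangular Gram–Schmidt factor, row $i$ has diagonal entry $\pi_i$, and its other entries have modulus at most $\pi_i$. Numbering the coefficients in order of selection, back substitution gives

$$|\alpha_i(z)|\le\theta\|z\|/\rho+\sum_{i'>i}|\alpha_{i'}(z)|.$$

The last bound in (4) follows.

Finally, $\xi_t-\bar a_I=(\xi_t-\xi_{t-1})+\sum_{l<l^*}\bar h_l$. Each level $l<l^*$ is usable and has $\|\bar h_l\|<\rho$. The choice of $\rho$ and $J$ gives $\|P_c\bar h_l\|\le\theta\rho$. This proves (5). ∎

**The model.** If the class of $t$ has an earlier member, let $t'$ be the latest one and set

$$\hat g(\xi)=g(\xi_{t'})+\sum_{l\in J}\alpha_l(\xi-\xi_{t'})\,(y_l)_j. \tag{6}$$

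In all other cases set $\hat g=0$. The $j$th component of the model $\hat G_t(x)$ is the projection of $\hat g(\bar x)$ onto $[g^-(\bar x),g^+(\bar x)]$. Formula (6) is a row-wise multisecant formula in the tradition of [10, 15].

**The damping.** Let $w_c(\xi)$ be the projection of $P_c(\xi-\bar a_I)$ onto the ball of radius $m\theta\rho$ about zero. If $t<\max I$ and $c$ has a member at most $t$, put $\Phi_t^c=\lambda w_c(\xi_\tau)$, where $\tau$ is the latest such member. Otherwise put $\Phi_t^c=0$. Define

$$\Phi_t=\sum_c\Phi_t^c .$$

Given the earlier iterates, $\Phi_t$ is a continuous function of $x_t$.

#### 2.1.1 The algorithm

**Algorithm 1 (Averaged sparse secant method).**

*Input:* $G$, $B$, $\Gamma$, the sets $S_j$, and $\eta$.

1. Build the tables of Lemma 1 and set $e_0=0$.
2. For $t=1,\dots,T$:
   - Determine the classes of $t$ and the model $\hat G_t$.
   - Find $x_t\in\Gamma$ such that, for all $u\in\Gamma$,
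   $$\Big\langle\hat G_t(x_t)+B(x_t)+e_{t-1}+\eta\sum_{l<m}2^{-l}(x_t-x_{t-2^l})+\Phi_t-\Phi_{t-1},\ x_t-u\Big\rangle\le0. \tag{7}$$
   - Evaluate $G_t$ and set $e_t=G_t-\hat G_t(x_t)$.
3. Return $T^{-1}\sum_{t=1}^Tx_t$.

A variational inequality with a continuous map on a nonempty compact convex set has a solution [16]. Hence (7) is solvable, and solving it uses no evaluation of $G$. The correction $e_{t-1}$ is the device used in optimistic methods [17].

#### 2.1.2 Convergence analysis

Let $M_l(t)$ be the mean of $x_{t-2^l+1},\dots,x_t$, and put

$$\Psi_t=-e_t+\eta\sum_{l<m}M_l(t)+\Phi_t .$$

Then (7) reads

$$\langle G_t+B(x_t)+\Psi_t-\Psi_{t-1},\,x_t-u\rangle\le0\qquad(u\in\Gamma). \tag{8}$$

For positive times $a,b$, write $K_{ab}=\langle G_a-G_b,x_a-x_b\rangle\ge0$. We will compare the quantities

$$W=\sum_{l<m}2^{-l}\sum_{t=1}^T\|x_t-x_{t-2^l}\|^2,\qquad E=\sum_{t=1}^T\|e_t\|^2,\qquad K=\max_{1\le k<T}\sum_{t=k+1}^TK_{t,t-k}.$$

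Let $W_j$ be defined like $W$, with $\xi_t$ in place of $x_t$. By (A3), $\sum_jW_j\le dW$. Let $Z$ be the sum of $\|w_c(\xi_t)-w_c(\xi_{t'})\|^2$ over all classes $c$ and all consecutive members $t'<t$ of $c$.

For a sequence $z_0,\dots,z_T$, define the 2-variation seminorm by

$$[z]^2=\max_{t_0<\dots<t_p}\sum_{i=1}^p\|z_{t_i}-z_{t_{i-1}}\|^2 .$$

We write $[z]_I$ when the times are restricted to $I$. The next lemma explains why (7) contains all dyadic delays.

**Lemma 3.** For every equation $j$,

$$\sum_I\|\bar h_I\|^2+\sum_I\|\xi_{\max I}-\bar a_I\|^2+[\xi]^2\le\Lambda W_j .$$

Also, $[x]^2\le\Lambda W$.

*Proof.* Fix $l<m$ and let $\Delta(\tau)=\bar M_l(\tau)-\bar M_l(\tau-2^l)$. By Jensen's inequality, the sum of $\|\Delta(\tau)\|^2$ over multiples $\tau\le T$ of $2^l$ is at most the $l$th term of $W_j$.

The two children of $\{\tau+1,\dots,\tau+2^{l+1}\}$ have vectors $\bar h$ equal to $\frac12\Delta(\tau)$ and $\Delta(\tau+2^l)+\frac12\Delta(\tau)$. Therefore $\sum_I\|\bar h_I\|^2\le2W_j$.

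Place $\bar a_I$ at each vertex $I$ of the tree. Below each singleton $\{t\}$, attach a leaf carrying $\xi_t$. The root carries $\xi_0=0$. The squared differences along all edges sum to at most $3W_j$.

The path from $I$ to the leaf $\max I$ has at most $m+1$ edges, and each edge lies on at most $m+1$ such paths. Cauchy–Schwarz bounds the second sum.

For $t_0<\dots<t_p$, the path joining $t_{i-1}$ to $t_i$ has at most $2m+2$ edges. Each edge lies on at most two of these paths, because the leaves below it form an interval. Thus $[\xi]^2\le12(m+1)W_j$. The same argument applies to $x$. ∎

**Lemma 4.** We have $[\Phi]^2\le\Lambda\lambda^2W$, and for every $u$,

$$\sum_{t=1}^T\langle\Phi_t-\Phi_{t-1},u-x_t\rangle\le-\frac\lambda2Z+\Lambda\lambda\theta W. \tag{9}$$

*Proof.* Let $t_1<\dots<t_p$ be the members of a class $c$. Put $w_i=w_c(\xi_{t_i})$ and $w_0=0$. The increments of $\Phi^c$ are $\lambda(w_i-w_{i-1})$ at time $t_i$ and $-\lambda w_p$ at time $\max I$. They sum to zero, so we may replace $u$ by $a_I$ in the contribution of $c$.

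The vectors $w_i$ lie in the range of $P_c$. The projection inequality therefore gives

$$\sum_i\langle w_i-w_{i-1},\xi_{t_i}-\bar a_I\rangle\ge\sum_i\langle w_i-w_{i-1},w_i\rangle\ge\frac12\sum_i\|w_i-w_{i-1}\|^2 .$$

By (4), the final increment contributes at most $\lambda m\theta\|\bar h_I\|\,\|\xi_{\max I}-\bar a_I\|$. Summing over classes and using Lemmas 2 and 3 proves (9).

The map $w_c$ is nonexpansive and bounded by $m\theta\rho\le\|\bar h_I\|$. Hence

$$[\Phi^c]^2\le\lambda^2\big([\xi]_I^2+2\|\bar h_I\|^2\big).$$

The blocks of one level are disjoint, so their values $[\xi]_I^2$ sum to at most $[\xi]^2$. Lemmas 2 and 3 now give $\sum_c[\Phi^c]^2\le\Lambda\lambda^2W$.

At any time, and in any coordinate, at most $\Lambda$ of the vectors $\Phi^c_t$ are nonzero. Indeed, $t$ must belong to $I$, and the coordinate must belong to $S_j$. Cauchy–Schwarz, applied to each coordinate of each increment, gives $[\Phi]^2\le\Lambda\sum_c[\Phi^c]^2$. ∎

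Lipschitz continuity alone would bound $K$ only by about $TW$. The next lemma replaces the factor $T$ by $\Lambda\lambda$.

**Lemma 5.** $K\le\Lambda(E+\lambda W)$.

*Proof.* We use a discrete form of Young's inequality [18]. For sequences $f,z$ with $z_0=0$,

$$\Big|\sum_{t=1}^T\langle f_t-f_{t-1},z_t\rangle\Big|\le(m+1)[f][z]. \tag{10}$$

To verify it, let $U_l=\sum_{i=1}^{T/2^l}\langle f_{i2^l}-f_{(i-1)2^l},z_{i2^l}\rangle$. Then $|U_m|\le[f][z]$. Also,

$$U_{l+1}-U_l=\sum_{i\text{ odd}}\langle f_{i2^l}-f_{(i-1)2^l},\,z_{(i+1)2^l}-z_{i2^l}\rangle$$

has modulus at most $[f][z]$. Summing gives (10).

Fix $k$. Apply (8) at time $t>k$ with $u=x_{t-k}$, and at time $t-k$ with $u=x_t$. Adding and using the monotonicity of $B$ gives

$$K_{t,t-k}\le-\langle f_t-f_{t-1},z_t\rangle,$$

where $z_t=x_t-x_{t-k}$ and $f_t=\Psi_t-\Psi_{t-k}$ for $t\ge k$. Extend $f$ by $f_t=f_k$ for $t<k$, and keep the formula for $z_t$. Then (10) gives $K\le4(m+1)[\Psi][x]$.

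We have $[e]\le2\sqrt E$, and $[M_l]\le[x]$ by convexity. Lemmas 3 and 4 yield $K\le\Lambda(\sqrt E+\lambda\sqrt W)\sqrt W$, which implies the claim. ∎

The following lemma is a standard consequence of the transportation formula of Burachik, Sagastizábal and Svaiter [19].

**Lemma 6.** Let $(p_a)$ be a probability vector on $\{1,\dots,T\}$, and put $X=\sum_ap_ax_a$ and $Y=\sum_ap_aG_a$. Then

$$\|G(X)-Y\|^2\le2\sum_{a,b}p_ap_bK_{ab}.$$

*Proof.* For any $z$, monotonicity gives

$$0\le\sum_ap_a\langle G(z)-G_a,z-x_a\rangle=\langle G(z)-Y,z-X\rangle+\tfrac12\sum_{a,b}p_ap_bK_{ab}.$$

Take $z=X-\frac12(G(X)-Y)$. Since $G$ is 1-Lipschitz, the inner product on the right is at most $-\frac14\|G(X)-Y\|^2$. ∎

We now estimate the model error. Two iterates may be far apart in $\mathbb R^n$, and yet small convex perturbations of them can nearly coincide on $S_j$. The required perturbation depends on $j$. We therefore average over a family of perturbations common to all equations.

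**Lemma 7.** $E\le2Z+\Lambda\theta(K+W+1)$.

*Proof.* **Step 1: a common family of convex combinations.** Put $s=2^{d+1}m\theta$. For a time $t$, let $J$ be any set of at most $d$ usable levels, and put $\omega=1-2|J|s\ge\frac12$. For $u\in[-s,s]^J$, define

$$X_t^J(u)=\omega x_t+\sum_{l\in J}\big((s+u_l)a_l+(s-u_l)a_{l+1}\big).$$

This is a convex combination of iterates with positive indices. Let $Y_t^J(u)$ be the same combination of their values. Set

$$N_t^J(u)=G(X_t^J(u))-Y_t^J(u),\qquad \nu_{t,j}=\sum_J\mathbb E_u\big|N_t^J(u)_j\big|^2,$$

where $u$ is uniform on the cube. We claim that

$$\sum_{t,j}\nu_{t,j}\le\Lambda\theta K. \tag{11}$$

In the next two sums, $t$ ranges over times for which the blocks involved consist of positive times. An element of $I_l^-$ is within $2^{l+1}$ of $t$, so

$$\sum_t2^{-l}\sum_{b\in I_l^-}K_{tb}\le2K .$$

Now let $l\le l'$. A given $a$ belongs to $I_l^-$ for at most $2^l$ times $t$, and $|a-b|<2^{l'+1}$ when $b\in I_{l'}^-$. Hence

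$$\sum_t2^{-l-l'}\sum_{a\in I_l^-,\ b\in I_{l'}^-}K_{ab}\le4K .$$

In $X_t^J(u)$, each of the at most $2d$ block averages has weight at most $4s$. Since $K_{tt}=0$, Lemma 6 gives $\sum_t\mathbb E_u\|N_t^J(u)\|^2\le CsK$ for each $J$. Summing over the at most $(m+1)^d$ sets $J$ proves (11).

**Step 2: consecutive short members.** Let $t'<t$ be consecutive members of $c=(j,I,\rho,J)$, and suppose both are short. Write $\alpha_l=\alpha_l(\xi_t-\xi_{t'})$ and $z=w_c(\xi_t)-w_c(\xi_{t'})$. By (4) and (5),

$$|\alpha_l|\le s,\qquad \xi_t-\xi_{t'}=\sum_{l\in J}\alpha_l\bar h_l+z .$$

The blocks used in $X_t^J$ and $X_{t'}^J$ are the same. Whenever $u$ and $u'=u+\omega\alpha$ both lie in the cube,

$$\bar X_t^J(u)-\bar X_{t'}^J(u')=\omega z,\qquad Y_t^J(u)_j-Y_{t'}^J(u')_j=\omega\big(g(\xi_t)-\hat g(\xi_t)\big).$$

Since $g$ is 1-Lipschitz,

$$|g(\xi_t)-\hat g(\xi_t)|\le\|z\|+2|N_t^J(u)_j|+2|N_{t'}^J(u')_j| .$$

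The admissible $u$ fill at least a fraction $2^{-d}$ of the cube. Projection onto $[g^-,g^+]$ does not increase the error. Squaring and averaging therefore gives

$$|(e_t)_j|^2\le2\|z\|^2+2^{d+4}(\nu_{t,j}+\nu_{t',j}).$$

For each $j$, a time occurs in at most two consecutive pairs. By (11), all these terms contribute at most $2Z+\Lambda\theta K$ to $E$.

**Step 3: the remaining times.** Fix $j$. If $t$ has no class, then $\xi_{t-1}=0$, so $\|\xi_t\|=\|\xi_t-\xi_{t-1}\|$. Otherwise (4) gives

$$\|\xi_t\|\le\|\xi_t-\xi_{t-1}\|+m\theta^{-2d-2}\rho .$$

If such a time is not covered by Step 2, one of the following holds.

- It is the first member of its class, and $\rho\le\|\bar h_I\|$.
- It is not short, and $\rho<\|\xi_t-\xi_{t-1}\|/\theta$.
- Its predecessor $t'$ is not short, and $\rho<\|\xi_{t'}-\xi_{t'-1}\|/\theta$.

By Lemmas 2 and 3, the sum of $\|\xi_t\|^2$ over all remaining times is at most $\Lambda\theta^{-4d-6}W_j$. Apply (3), sum over $j$, and use $\delta^2=\theta^{4d+8}$. These times contribute at most $\Lambda\theta^2(W+1)$ to $E$. ∎

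**Theorem 1.** Assume (A1)–(A3), and let $\Gamma$ lie in the ball of radius $D$ about $x_0$. For $0<\varepsilon\le1$, Algorithm 1 with a suitable $\eta$ returns $x\in\Gamma$ with $\operatorname{gap}(x)\le\varepsilon LD^2$, using at most

$$C\,\varepsilon^{-\sigma}\log(2n/\varepsilon)$$

evaluations of $G$.

*Proof.* Insert Lemma 5 into Lemma 7. For small $\eta$, the term $\Lambda\theta E$ can be absorbed, giving

$$E\le4Z+\Lambda\theta\lambda(W+1). \tag{12}$$

Fix $u\in\Gamma$. Summation by parts and $\|x_T-u\|\le2$ give

$$\sum_t\langle e_t-e_{t-1},x_t-u\rangle\le\sqrt{E(W+4)}\le\frac{2E}\eta+\frac\eta8(W+4).$$

For each delay $k$,

$$2\langle x_t-x_{t-k},u-x_t\rangle=\|x_{t-k}-u\|^2-\|x_t-u\|^2-\|x_t-x_{t-k}\|^2 .$$

Summed over $t$, the first two terms on the right give at most $k\|u\|^2\le k$. Thus (8) and (9) imply

$$\sum_t\langle G_t+B(x_t),x_t-u\rangle\le\frac{\eta(m+1)}2-\frac{3\eta}8W+\frac{2E}\eta-\frac\lambda2Z+\Lambda\lambda\theta W .$$

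Now use (12) and (2). The terms in $Z$ cancel, and the right side is at most

$$\frac{\eta(m+1)}2-\frac{3\eta}8W+\Lambda\eta^2(W+1)\le\eta(m+1)$$

for small $\eta$. By monotonicity, the returned point has gap at most $\eta(m+1)/T$.

Let $p=8d(d+2)$. Then $\eta=T^{-1/p}$ and $1/\sigma=1+1/(p+7)$, so the gap is at most $CT^{-1/\sigma}$. Successive admissible values of $T$ differ by the factor $2^p$. Hence some admissible $T\le C\varepsilon^{-\sigma}$ suffices. Lemma 1 gives the evaluation count. ∎

### 2.2 Consequences for the constrained equation

**Theorem 2.** Assume (A1)–(A3). Suppose (1) has a solution $x^*$ with $\|x_0-x^*\|\le D$, where $D$ is known. A deterministic method finds $x\in\Gamma$ with the following guarantees.

**(a)** If $G$ is $\mu$-strongly monotone with $\mu$ known, $\kappa=L/\mu$ and $0<\varepsilon\le D$, then $\|x-x^*\|\le\varepsilon$ after $C\kappa^\sigma\log(2n\kappa)\log(2D/\varepsilon)$ evaluations.

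**(b)** If $\Gamma=\mathbb R^n$ and $R=LD/\varepsilon\ge1$, then $\|G(x)\|\le\varepsilon$ after $CR^\sigma\log^2(2nR)$ evaluations.

**(c)** For any $\Gamma$, with $R$ as in (b), $\|G(x)\|\le\varepsilon$ after $CR^{2\sigma}\log^2(2nR)$ evaluations.

*Proof.* We prove (a) more generally for a $\mu$-strongly monotone sum $G+B$ with zero $x^*\in\Gamma$, where $\mu\le L$. Apply Theorem 1 on the intersection of $\Gamma$ with the ball of radius $D$ about $x_0$, with target gap $\mu D^2/16$. Testing at $u=(x+x^*)/2$ gives

$$\tfrac\mu4\|x-x^*\|^2\le\operatorname{gap}(x)\le\tfrac\mu{16}D^2 .$$

So the distance bound is halved. Restarting proves (a).

For (b) and (c), let $\Pi$ be the projection onto $\Gamma$, and put $F=G+L(\mathrm{id}-\Pi)$. This map is monotone and $2L$-Lipschitz, and $F(x^*)=0$.

Given $0<\varepsilon'\le LD$, set $\mu=\varepsilon'/(2D)$, and let $x_\mu$ be the zero of $F+\mu(\cdot-x_0)$. Monotonicity gives $\langle x_\mu-x_0,x_\mu-x^*\rangle\le0$. Hence $x_\mu$ is within $D$ of both $x_0$ and $x^*$. The general form of (a), applied on $\mathbb R^n$, finds $z$ with $\|z-x_\mu\|\le\varepsilon'/(4L)$. Then

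$$\|F(z)\|\le\varepsilon',\qquad\|z-x^*\|\le2D .$$

Taking $\varepsilon'=\varepsilon$ proves (b).

In general, $L\|z-\Pi z\|^2\le\langle F(z),z-x^*\rangle\le2D\varepsilon'$. Therefore

$$\|G(\Pi z)\|\le\|F(z)\|+2L\|z-\Pi z\|\le\varepsilon'+2\sqrt{2LD\varepsilon'} .$$

Taking $\varepsilon'=\varepsilon^2/(32LD)$ and $x=\Pi z$ proves (c). ∎

## 3 Hard Test Problems

We now show that the gain in the exponent must vanish as $d$ grows. The construction hides a skew tridiagonal chain, of the kind used in classical lower bounds, along an unknown path in a known graph. Each edge coefficient is an average of many weights, and one evaluation reads only a small fraction of all weights.

The notation is independent of Section 2.1. Fix $d\ge13$ and put $k=\lfloor(d-9)/4\rfloor$. Let $\ell$ be a large multiple of $k$, and set $q=2^\ell$ and $\beta=q^{-1/k}/4$.

### 3.1 The nonlinear elements

Divide $[0,1]^k$ into $q$ equal cubes with centers $\vartheta_b$. For $a\in\mathbb R^k$, define a skew map on $\mathbb R\times\mathbb R^k$ by $S(a)(r,h)=(-\langle a,h\rangle,ra)$. Here $e_1$ is the first unit vector of $\mathbb R^k$. The next lemma adapts the homogenization of Andersen and Ye [20].

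**Lemma 8.** For each $\omega\in[0,1]^q$ there is a monotone, $C$-Lipschitz, positively homogeneous map $A_\omega$ on $\mathbb R^{k+1}$ with two properties.

1. Its value at any point depends on at most one weight $\omega_b$, whose index is determined by the point.
2. It equals $S(\vartheta_b+\beta\omega_be_1/6)$ on the convex cone $\mathcal K_b=\{(r,h):\|h-r\vartheta_b\|\le\beta r/2\}$.

*Proof.* For $w\in[0,1]$ and $\|z\|\le1$, put

$$\psi_w(z)=(2\|z\|-1)_+\frac z{\|z\|}+\frac w6\min\{1,4-4\|z\|\}\,e_1 .$$

The second term is constant for $\|z\|\le\frac34$ and is $\frac23$-Lipschitz. The first is monotone, and its Jacobian is symmetric with eigenvalues at least $\frac23$ for $\|z\|\ge\frac34$. Thus $\psi_w$ is monotone. It is 3-Lipschitz and equals the identity on the unit sphere.

Define $a(\vartheta)=\vartheta_b+\beta\psi_{\omega_b}((\vartheta-\vartheta_b)/\beta)$ when $\|\vartheta-\vartheta_b\|\le\beta$. Elsewhere let $a(\vartheta)$ be the projection $\Pi_0(\vartheta)$ onto $[0,1]^k$. This map is monotone and 3-Lipschitz. Let

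$$\phi(r,h)=\frac52\sum_{i=1}^k\big(\min\{r,0\}^2+(h_i-r)_+^2\big),\qquad A_\omega(r,h)=S(\tilde a)(r,h)+\nabla\phi(r,h),$$

where $\tilde a=a(h/r)$ for $r>0$ and $\tilde a=\Pi_0(-h/r)$ for $r<0$.

As $r\to0$ from either side, $S(\tilde a)(r,h)$ tends to $(-\sum_i(h_i)_+,0)$. So $A_\omega$ extends continuously. The component $\tilde a_i$ varies only where $|h_i|\le|r|$, and there its gradient is at most $C/|r|$. Hence $A_\omega$ is $C$-Lipschitz.

Put $\vartheta=h/r$, and let dots denote derivatives in a direction $(\dot r,\dot h)$. Almost everywhere, the quadratic form of the Jacobian is

$$r^2\langle\dot{\tilde a},\dot\vartheta\rangle+\ddot\phi .$$

For $r>0$, both terms are nonnegative. For $r<0$, only indices with $-1<\vartheta_i<0$ contribute to the first term, and each contributes

$$-(\dot h_i-\vartheta_i\dot r)^2\ge-5\big(\dot r^2+(\dot h_i-\dot r)^2\big).$$

The $i$th summand of $\ddot\phi$ compensates for this. Thus $A_\omega$ is monotone. The two listed properties follow from the formulas, since $\nabla\phi=0$ on $\mathcal K_b$. ∎

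### 3.2 A sparse network

Put $H=6\ell$. Label the $q$ cubes by the strings $b\in\{0,1\}^H$ whose first $5\ell$ entries vanish. A *node* of level $l\in\{0,\dots,H\}$ is a tuple

$$(t_1,\dots,t_l;\ f;\ b_{l+1},\dots,b_H),$$

where $t_i\in\mathbb F_4$, $f\in\mathbb F_4[X]$ has degree at most $2H$, and $b$ is a cube label. A node of level $l-1$ has four children. They are obtained by choosing $t_l$, adding $b_lX^l\sum_{i\le l}t_iX^i$ to $f$, and deleting $b_l$. Each node has at most two parents.

Nodes of levels $0$ and $H$ are called *inputs* and *outputs*. A node of level $l$ reaches $4^{H-l}$ outputs, each by a unique path. Every output descends from exactly one input with each label $b$.

For a node $\nu$ and an input $\alpha$, let $\pi(\nu,\alpha)$ be the fraction of the outputs of $\nu$ that descend from $\alpha$.

**Lemma 9.** For every input $\alpha$,

$$\sum_{\nu\text{ of level }l}\pi(\nu,\alpha)^2\le2\cdot4^l,\qquad\sum_{\text{inputs }\nu\ne\alpha}\pi(\nu,\alpha)^2\le q^{-10}.$$

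*Proof.* Let $b$ be the label of $\alpha$. Fix the entries $t_1,\dots,t_l$ and $b'_{l+1},\dots,b'_H$ of $\nu$. As its polynomial varies, the numbers $\pi(\nu,\alpha)$ sum to one. If $b'$ agrees with $b$ beyond $l$, only the descendant of $\alpha$ contributes.

Otherwise let $p$ be the last index where they differ. The paths from $\nu$ and $\alpha$ end at the same output only if

$$\sum_{i=l+1}^pt_iX^i\sum_{j=i}^p(b'_j-b_j)X^j$$

equals a prescribed polynomial. The coefficient of $t_i$ has degree $i+p$, so these coefficients are linearly independent. Thus at most one choice of $t_{l+1},\dots,t_p$ works, and $\pi(\nu,\alpha)\le4^{l-p}$.

For each $p>\max\{l,5\ell\}$ there are $2^{p-\max\{l,5\ell\}-1}$ choices of $b'$. Summing the geometric series, and then summing over $t_1,\dots,t_l$, proves both bounds. ∎

### 3.3 The system

There are $2^{g+1}$ inputs, where $g=25\ell+1$. Put $Q=\lfloor q/(9g)\rfloor$ and $N=gQ$.

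Take a directed graph with layers $0,\dots,2N$, each a copy of $\{0,1\}^g$. Join $(u_1,\dots,u_g)$ to $(u_2,\dots,u_g,0)$ and $(u_2,\dots,u_g,1)$ in the next layer. Any two vertices $g$ layers apart are joined by exactly one directed path. Fix a vertex $o$ in layer zero.

For each pair of consecutive layers, identify the edges with the inputs of a separate copy of the network. Place an element of Lemma 8 at every output. An edge $\alpha$ with label $b$ owns the weight $\omega_b$ at each of its $4^H$ outputs. Write $\bar\omega_\alpha$ for the mean of these weights, and put $\vartheta_\alpha=\vartheta_b$.

The unknown $z$ consists of a scalar $v_u$ for each graph vertex and two vectors $x_\nu^l,y_\nu^l\in\mathbb R^{k+1}$ for each node of level $l$. Write $x^{-1}=v$. For an edge $\alpha=(u,u')$ and a node $\nu$ of level $l\ge1$, define

$$(R_0v)_\alpha=v_u\big(1,\vartheta_\alpha+\tfrac\beta2e_1\big)+v_{u'}(1,\vartheta_\alpha),\qquad(R_lx^{l-1})_\nu=\frac12\sum_{\nu'\text{ parent of }\nu}x_{\nu'}^{l-1}.$$

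Let $S_0=\operatorname{diag}(S(\vartheta_\alpha))$, and let $A$ be the product of the output elements. Set

$$\gamma=\beta^2/24,\qquad\mu_0=2\gamma\sinh(1/N),\qquad\mu=c_0\mu_0/H,$$

where $c_0>0$ will be small in terms of $d$. Define $G(z)=F(z)+\mu z$, with components

$$\begin{aligned}
F_v&=R_0^{\mathsf T}(y^0-S_0R_0v)+\mu_0v-\gamma\mathbf 1_o,\\
F_{y^l}&=x^l-R_lx^{l-1}&&(0\le l\le H),\\
F_{x^l}&=R_{l+1}^{\mathsf T}y^{l+1}-y^l&&(0\le l<H),\\
F_{x^H}&=A(x^H)-y^H.
\end{aligned}$$

The pattern is symmetric and independent of the weights. Each equation involves at most $4(k+1)+5\le d$ unknowns, so (A3) holds. The map $G$ is $C$-Lipschitz. Apart from $A$, $\mu_0v$ and the constant, $F$ is skew and linear. Consequently,

$$\langle G(z)-G(z'),z-z'\rangle\ge\mu\|z-z'\|^2+\mu_0\|v-v'\|^2. \tag{13}$$

We say that the weights *encode* a directed path starting at $o$ if $\bar\omega_\alpha=\frac12$ on its edges and all weights of other edges vanish.

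**Lemma 10.** For small $c_0$ and large $\ell$, the zero of any system encoding a path of length $N$ or $2N$ has norm at most $C\sqrt{NH}$. Zeros corresponding to these two different lengths are at distance at least $\sqrt N/C$.

*Proof.* Let the path be $u_0,\dots,u_M$. Put $s_i=\sinh(i/N)$ for even $i$ and $s_i=\cosh(i/N)$ for odd $i$. The numbers $p_j=s_{M+1-j}/s_{M+2}$ satisfy

$$2\sinh(1/N)p_j+p_{j+1}-p_{j-1}=0,\qquad p_{-1}=1,\qquad p_{M+1}=0. \tag{14}$$

For $0\le j\le M$ we have $0<p_j<2$. If $M=2N$ and $j$ is even, then $p_j\ge1/\sinh4$.

Set $\hat v_{u_j}=p_j$, and set $\hat v=0$ off the path. Determine $\hat x^l$ forwards and $\hat y^l$ backwards so that all components of $F(\hat z)$ except $F_v$ vanish.

In each network, at most three inputs have $\hat x^0_\alpha\ne0$. Call them active. Each such vector is bounded by $C$ and lies in its cone $\mathcal K_b$. The signal of a single input keeps its norm from level to level, so $\|\hat x^l\|\le C$ within one network.

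Homogeneity and Lipschitz continuity give

$$\|\hat y_\nu^l\|\le C2^{-l}\sum_{\alpha\text{ active}}\pi(\nu,\alpha).$$

By Lemma 9, $\|\hat y^l\|\le C$ within one network. Hence $\|\hat z\|\le C\sqrt{NH}$.

For an input $\nu$, the vector $\hat y_\nu^0$ is the mean, over its outputs, of the element evaluated at the sum of all input vectors feeding that output. Lemma 8 therefore gives

$$\big\|\hat y_\nu^0-S(\vartheta_\nu+\beta\bar\omega_\nu e_1/6)\hat x_\nu^0\big\|\le C\sum_{\alpha\text{ active},\ \alpha\ne\nu}\pi(\nu,\alpha). \tag{15}$$

Suppose first that the errors in (15) were zero. A path edge $(u,u')$ would then contribute $\gamma\hat v_{u'}$ to the equation of $u$ and $-\gamma\hat v_u$ to that of $u'$. Other edges would contribute nothing. By (14), $F_v$ would vanish. Lemma 9 bounds the actual errors and gives $\|F(\hat z)\|\le C\sqrt Nq^{-5}$.

For large $\ell$ we have $q^{-5}\le\mu$, so $\|G(\hat z)\|\le C\mu\sqrt{NH}$. Applying (13) to $\hat z$ and the zero $z^*$ yields

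$$\|z^*-\hat z\|\le C\sqrt{NH},\qquad\|v^*-\hat v\|^2\le C\mu NH/\mu_0=Cc_0N,$$

with $C$ independent of $c_0$. The vectors $\hat v$ for the two lengths differ by at least $\sqrt{N/2}/\sinh4$ on the layers beyond $N$. Choosing $c_0$ small finishes the proof. ∎

### 3.4 The lower bound

**Lemma 11.** For every deterministic method making $Q$ evaluations, there are two systems that give it identical answers and encode paths of lengths $N$ and $2N$.

*Proof.* An evaluation reads at most one weight at each output. Call an edge *$t$-spoiled* if the first $t$ queries read more than half its weights. Each output has $q$ weights, so in each network at most a fraction $2Q/q$ of the edges are $t$-spoiled.

We consider vertices in layers divisible by $g$. Call such a vertex *$t$-good* if at least half the paths of length $g$ starting there avoid $t$-spoiled edges. Vertices in the last layer are declared good.

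A uniform path from a uniform vertex has uniformly distributed edges. It meets a spoiled edge with probability at most $2gQ/q\le2/9$. By Markov's inequality, at least $5/9$ of the vertices in each such layer are $t$-good.

Start with all weights zero and the path consisting of $o$, which is $0$-good. When query $t$ arrives, suppose the end of the path is $(t-1)$-good. It reaches at least half the vertices $g$ layers ahead without using a $(t-1)$-spoiled edge. One of these vertices is $t$-good, and we extend the path to it.

On each new edge, set exactly half the weights to one, choosing weights not read by the first $t-1$ queries. Then answer query $t$. No earlier answer has changed.

After $Q$ queries, the weights encode a path of length $N$. This is the first system. Make $Q$ further extensions with no new queries, always ending at a $Q$-good vertex and changing only unread weights. This gives the second system. ∎

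**Theorem 3.** Let $d\ge13$, and let $\kappa$ be sufficiently large in terms of $d$. There are a dimension $n\le\kappa^C$, a pattern satisfying (A3), and numbers $L,\mu,D$ with $L/\mu\le\kappa$, for which the following holds. Suppose a deterministic method knows these data and makes at most

$$\frac{\kappa^{1-8/(d-4)}}{C\log^2\kappa}$$

evaluations. Then there is an $L$-Lipschitz, $\mu$-strongly monotone map with this pattern, whose zero satisfies $\|x^*\|\le D$, on which the method returns a point $x$ with

$$\|x-x^*\|\ge\frac D{C\sqrt{\log\kappa}} .$$

*Proof.* The construction has $L/\mu\le CHN/\beta^2\le C\ell q^{1+2/k}$ and $n\le q^C$. Choose the largest multiple $\ell$ of $k$ for which this bound on $L/\mu$ is at most $\kappa$. Then

$$Q\ge\frac{\kappa^{k/(k+2)}}{C\log^2\kappa},\qquad\frac k{k+2}\ge1-\frac8{d-4}.$$

Take $D=C\sqrt{NH}$. By Lemma 11, the method returns the same point on two systems. By Lemma 10, their zeros have norm at most $D$ and are at least $\sqrt N/C$ apart. The returned point is at least half this far from one of them. Since $H\le C\log\kappa$, the claim follows. ∎

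## Conclusion

Sparse monotone equations need polynomially fewer evaluations than general ones, even when they are nonsmooth and only their pattern is known. Up to logarithmic factors, the optimal deterministic exponent $\sigma_d^*$ of the condition number satisfies

$$1-\frac8{d-4}\le\sigma_d^*\le1-\frac1{8(d+1)^2},$$

where the upper bound holds for every $d$ and the lower bound for $d\ge13$.

The exact exponent remains open, as does a lower bound for randomized methods. The results concern evaluation counts only. The constants are large and the subproblem (7) need not be monotone, so no gain in running time is claimed.
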